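\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Lifetimes of zero-error codes under discrete-time Markovian dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

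\begin{document}
\maketitle

\begin{abstract}
Suppose that the same quantum channel acts on a $d$-dimensional memory at every time step. The one-shot zero-error capacities of the memory are known to reach their limiting values within $d^2$ steps. We determine how long a given amount of information beyond these limits can survive. If an $M$-dimensional quantum system cannot be stored forever, then its longest possible lifetime, over all channels, is $\max\{m(m-1),d-M\}$ up to an additive error of at most $3(m-1)$, where $m=\lfloor d/M\rfloor$. In particular, the largest finite quantum scrambling time is $d^2/4+O(d)$. This confirms the quadratic scaling expected by Singh, Rahaman and Datta and identifies its constant. For classical information, the longest possible lifetime of $M-1$ messages in excess of the limiting number is $d^2/M+O(d)$. We also prove a trade-off between size and lifetime for hybrid classical-quantum codes.
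\end{abstract}

\section{Introduction}

A quantum memory whose environment keeps no record of past interactions suffers the same noise at every time step. If the memory has Hilbert space $\cH\simeq\C^d$, with $d\geq2$, one step is described by a quantum channel $\Phi:\cL(\cH)\to\cL(\cH)$, and the whole evolution by the discrete-time quantum Markov semigroup (dQMS) $\{\Phi^n\}_{n\geq0}$. We write information into the memory at time $0$, leave it alone, and ask to read the information back at time $n$ with no error at all.

Let $\alpha_n$ be the largest number of states whose images under $\Phi^n$ are pairwise orthogonal. Let $\beta_n$ be the largest dimension of a subspace on which $\Phi^n$ can be undone by a recovery channel. The \emph{one-shot zero-error classical and quantum capacities} of $\Phi^n$ are
\[
C_0^{(1)}(\Phi^n)=\log\alpha_n\qquad\text{and}\qquad Q_0^{(1)}(\Phi^n)=\log\beta_n .
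\]
Both are non-increasing in $n$. The first times at which they vanish are called the classical and quantum \emph{scrambling times}, $c(\Phi)$ and $q(\Phi)$.

The long-time behaviour is controlled by the peripheral space $\chi(\Phi)$, which is spanned by the eigenoperators of $\Phi$ with eigenvalues of modulus one. For a suitable decomposition $\cH=\cH_0\oplus\bigoplus_k\cH_{k,1}\otimes\cH_{k,2}$ and faithful states $\rho_k$ on $\cH_{k,2}$, it has the form \cite[Theorem 6.16]{Wolf}
\begin{equation}\label{eq:chi}
\chi(\Phi)=0\oplus\bigoplus_k\cL(\cH_{k,1})\otimes\rho_k .
\end{equation}
Put $d_k=\dim\cH_{k,1}$. Singh, Rahaman and Datta \cite[Theorems 1.4 and 1.5]{SRD} proved that
\begin{equation}\label{eq:limits}
\alpha_\infty:=\lim_{n\to\infty}\alpha_n=\sum_kd_k,\qquad \beta_\infty:=\lim_{n\to\infty}\beta_n=\max_kd_k,
\end{equation}
and that both limits are attained by time $d^2$. Using a stochastic matrix analysed by Akelbek and Kirkland \cite{AK}, they exhibited a channel with $c(\Phi)=\lceil(d^2-2d+2)/2\rceil$. They expected a quadratic time to be necessary for the quantum capacity as well, but left this open.

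The formulas \eqref{eq:limits} were obtained independently in \cite{FRT}, and non-zero error is treated in \cite{FRT,SD1}. Stabilization by time $d^2$ has since been extended to regularized zero-error capacities \cite{SD2} and to hybrid codes \cite{SS}. Faster convergence, in terms of spectral data, is known for GNS-symmetric channels \cite{FGRT}. For arbitrary channels, $d^2$ is still the bound recorded in the recent review \cite{AFGK}.

\subsection{Main results}

The bound $d^2$ does not depend on how much information is stored, or on whether it is classical or quantum. This leads to three questions.
\begin{itemize}
\item How long can a quantum system of dimension $M>\beta_\infty$ be stored perfectly? In particular, how large can a finite quantum scrambling time be?
\item How quickly must the number $\alpha_n$ of classical messages approach $\alpha_\infty$?
\item What is the trade-off when both kinds of information are stored together?
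\end{itemize}
For integers $2\leq M\leq d$, define the maximal lifetimes
\begin{align*}
T_q(d,M)&:=\sup\{n\geq0:\ \beta_n\geq M>\beta_\infty\text{ for some channel on }\cL(\C^d)\},\\
T_c(d,M)&:=\sup\{n\geq0:\ \alpha_n\geq\alpha_\infty+M-1\text{ for some channel on }\cL(\C^d)\}.
\end{align*}
For a mixing channel $\alpha_\infty=1$, and the second condition says that $M$ messages survive until time $n$.

We begin with quantum information.

\begin{theorem}\label{thm:quantum}
Let $2\leq M\leq d$ and $m=\lfloor d/M\rfloor$. Then
\[
\max\{m(m-1),\,d-M\}\ \leq\ T_q(d,M)\ \leq\ \max\{m(m-1),\,d-M\}+3(m-1).
\]
\end{theorem}

The two bounds coincide for $M>d/2$. Otherwise their ratio is $1+O(d^{-1/2})$, uniformly in $M$. The behaviour changes near $M=\sqrt d$, where the code holds half of the qubits of the memory. Much smaller codes can live for about $d^2/M^2$ steps, and larger ones for only about $d-M$ steps. The case $M=2$ answers the question left open in \cite{SRD}.

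\begin{corollary}\label{cor:scrambling}
Let $m=\lfloor d/2\rfloor$. For every dQMS on a $d$-dimensional system, $Q_0^{(1)}(\Phi^n)$ is constant for $n\geq m^2+m$. The largest finite value of $q(\Phi)$ in dimension $d$ lies between $m^2-m+1$ and $m^2+m$.
\end{corollary}

For classical information, the lifetime decreases more slowly with $M$.

\begin{theorem}\label{thm:classical}
Let $2\leq M\leq d$. Then
\[
\frac{d^2}{M}-2d\ <\ T_c(d,M)\ \leq\ \frac{d^2}{M}+d-2 .
\]
In particular, for every dQMS on a $d$-dimensional system, $C_0^{(1)}(\Phi^n)$ is constant for $n\geq\lfloor d^2/2\rfloor+d-1$.
\end{theorem}

The denominators $M^2$ and $M$ are the dimensions of the algebras of observables being stored. Our last main result shows that this is what matters in general. If $\{F_i\}_i$ are Kraus operators of $\Phi^n$, let $S_n=\spn\{F_i^\dagger F_j\}_{i,j}$ be its operator system \cite{DSW}. A \emph{code} for $\Phi^n$ is a family of non-zero subspaces $\cC_1,\dots,\cC_J\subseteq\cH$, called \emph{blocks}, whose projections satisfy
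\begin{equation}\label{eq:KL}
P_jS_nP_j=\C P_j\qquad\text{and}\qquad P_jS_nP_{j'}=0\quad(j\neq j').
\end{equation}
These are the conditions for perfectly storing a label $j$ together with a quantum system of dimension $M_j=\dim\cC_j$ \cite{KL,BKK}; see also \cite[Lemma 3.5]{SS}. In particular, $\alpha_n$ is the largest number of one-dimensional blocks in a code, and $\beta_n$ is the largest size of a single block.

\begin{theorem}\label{thm:hybrid}
Let $\Phi$ be a channel on a $d$-dimensional system and let $n\geq d-1$. Suppose that $\Phi^n$ has a code with block sizes $M_1,\dots,M_J$. Then there is a set $E\subseteq\{1,\dots,J\}$ with
\begin{equation}\label{eq:tradeoff}
\sum_{j\in E}M_j^2\ \leq\ \frac{d^2}{n-d+2},
\end{equation}
such that every power of $\Phi$ has a code with block sizes $(M_j)_{j\notin E}$. Moreover, if $E\neq\emptyset$, then $\sum_{j\notin E}M_j\leq\alpha_\infty-1$.
\end{theorem}

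\subsection{Proof ideas}

The bound in \cite{SRD} comes from counting dimensions along the chain $S_1\subseteq S_2\subseteq\cdots$. We instead follow the support of each block as it evolves. We show that a block of size $M$ which cannot be stored forever must spread, after an initial delay, at an average rate of at least $M^2/d$ dimensions per step. The supports of different blocks are orthogonal and only $d$ dimensions are available, which leads to \eqref{eq:tradeoff}.

The proof has three ingredients. First, we order the Kraus operators and repeatedly apply to a vector the first one that does not annihilate it. This steers a block into a subspace $\cG$, of dimension $r$ say, on which a product $A$ of $s$ Kraus operators acts invertibly, with $sr\leq d$. Lexicographically extremal words were used in this manner by Ufnarovskii \cite{Ufn} to study nilpotency; see also \cite{BBL} for the method with infinite words.

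Second, the Kraus rank of $\Phi^n$ on $\cG$ either increases every $s$ steps or becomes periodic in $n$. This dichotomy is taken from work on the quantum Wielandt inequality, by Sanz, P\'erez-Garc\'ia, Wolf and Cirac \cite{Sanz} and by Micha{\l}ek and Shitov \cite[Lemma 3.4]{MS}. In the periodic case, inverting $A$ lets us trace the block arbitrarily far into the past, and this produces codes for all powers of $\Phi$.

Third, the conditions \eqref{eq:KL} supply two factors of $M$. An error operator that annihilates one non-zero vector of a block annihilates the whole block. As a result, the Kraus rank on $\cG$ is controlled by at most $r/M$ translates of the block under $A$. In addition, each independent error operator contributes $M$ dimensions to the support.

For the lower bounds, we let a walker on Wielandt's digraph \cite{Wie,AK} carry an $M$-dimensional system, which is rotated whenever the walker takes the shortcut. For a long time, the position of the walker reveals the number of rotations. Complete proofs are in Appendix~\ref{sec:main}.

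\subsection{Auxiliary results}

Appendix~\ref{sec:aux} contains two complements to Theorem~\ref{thm:hybrid}.
\begin{itemize}
\item The numerator $d^2$ in \eqref{eq:tradeoff} is asymptotically optimal for any fixed number of blocks of any fixed common size $M\geq2$ (Proposition~\ref{prop:sharp}).
\item The description of all possible block sizes given by Salzmann and Singh \cite{SS} for $n\geq d^2$ already holds for $n\geq\lfloor d^2/2\rfloor+d-1$ (Corollary~\ref{cor:packing}).
\end{itemize}

\section{Discussion and Outlook}

We have found the worst-case decay of the one-shot zero-error capacities of a dQMS, up to additive errors in time of order $d/M$ in the quantum case and $d$ in the classical case. The worst-case stabilization times are $d^2/4+O(d)$ and $d^2/2+O(d)$, respectively. The exact values of $T_c(d,M)$, and of $T_q(d,M)$ for $M\leq d/2$, remain open.

Our examples with quadratic quantum scrambling time eventually lose all quantum information, but they are not mixing. We do not know whether $q(\Phi)$ can be of order $d^2$ for mixing channels. Our arguments also concern only unassisted codes for a single copy of the memory. It is natural to ask whether the chain $S_n$ itself stabilizes by time $d^2/2+O(d)$, which would give the same bound for the entanglement-assisted and regularized zero-error capacities.

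\appendix

\section{Preliminaries}

Fix a Kraus representation $\Phi(X)=\sum_{a=1}^pK_aXK_a^\dagger$. Since $\sum_aK_a^\dagger K_a=\iden$, no non-zero vector is annihilated by every $K_a$. For a word $w=w_1\cdots w_n$ over $\{1,\dots,p\}$, write $K_w=K_{w_n}\cdots K_{w_1}$. The empty word gives $\iden$. Put
\[
\cK_n=\spn\{K_w:|w|=n\},\qquad\text{so that}\qquad S_n=\spn\{F^\dagger F':F,F'\in\cK_n\}.
\]
The identity $F^\dagger F'=\sum_a(K_aF)^\dagger(K_aF')$ gives $\iden\in S_n\subseteq S_{n+1}$. Hence a code for $\Phi^n$ is also a code for all lower powers.

For a non-zero subspace $\cC$, let $\cK_n\cC$ be the span of the vectors $Fv$ with $F\in\cK_n$ and $v\in\cC$. This is the support of $\Phi^n(\rho)$ for any state $\rho$ with support $\cC$. We write $\cK_n|_\cC$ for the space of restrictions $F|_\cC:\cC\to\cH$, and
\[
h_n(\cC):=\dim\cK_n|_\cC\ \geq1
\]
for the Kraus rank of $\Phi^n$ on $\cC$.

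\subsection{Spectral properties}

Let $\mathcal P$ be the spectral projection of $\Phi$ onto $\chi(\Phi)$. The spectrum of $\Phi$ lies in the closed unit disc, and the peripheral eigenvalues have trivial Jordan blocks \cite[Propositions 6.1 and 6.2]{Wolf}. Thus $\Phi^N-\Phi^N\mathcal P\to0$, and we obtain:
\begin{equation}\label{eq:limitpoint}
\text{for any states }\sigma_N,\text{ every limit point of }(\Phi^N(\sigma_N))_N\text{ is a state in }\chi(\Phi).
\end{equation}
Let $\cR=\cH_0^\perp$, with $\cH_0$ as in \eqref{eq:chi}.

\begin{lemma}\label{lem:peripheral}
\begin{enumerate}
\item[(a)] A family of pairwise orthogonal states in $\chi(\Phi)$ has at most $\alpha_\infty$ members. If it has exactly $\alpha_\infty$ members, their supports span $\cR$.
\item[(b)] If $v\neq0$ and $n\geq d-1$, then $\cK_nv$ is not orthogonal to $\cR$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write the states as $\bigoplus_kx_{l,k}\otimes\rho_k$. The operators $\bigoplus_kx_{l,k}$ are non-zero, positive and pairwise orthogonal, and they act on a space of dimension $\sum_kd_k=\alpha_\infty$. So there are at most $\alpha_\infty$ of them, and in the case of equality their sum has full rank. Since the $\rho_k$ are faithful, the claim follows.

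(b) Let $P$ project onto $\cR$. A state supported in $\cR$ is dominated by a multiple of $\bigoplus_k\iden\otimes\rho_k\in\chi(\Phi)$, so its image is again supported in $\cR$. The positive contraction $\Phi^*(P)$ therefore acts as the identity on $\cR$, and $\Phi^*(P)\geq P$. It follows that the subspaces
\[
W_n=\ker(\Phi^*)^n(P)=\{v:\cK_nv\perp\cR\}
\]
decrease with $n$. Since $W_{n+1}=\{v:K_av\in W_n\text{ for all }a\}$, the sequence is constant after its first repetition. As $\dim W_0\leq d-1$, it is constant for $n\geq d-1$. By \eqref{eq:limitpoint}, a unit vector lying in every $W_n$ would yield a state in $\chi(\Phi)$ orthogonal to $\cR$, which is impossible. Hence $W_{d-1}=0$.
\end{proof}

\subsection{Zero-error codes}

We need the following standard consequences of the Knill--Laflamme conditions.

\begin{lemma}\label{lem:KL}
Let $\cC_1,\dots,\cC_J$ be a code for $\Phi^n$ with block sizes $M_j$, and let $0\leq i\leq n$. Then:
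\begin{enumerate}
\item[(a)] the subspaces $\cK_i\cC_j$ are pairwise orthogonal;
\item[(b)] every $F\in\cK_i$ is either zero or injective on $\cC_j$;
\item[(c)] $\dim\cK_i\cC_j=M_j\,h_i(\cC_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditions \eqref{eq:KL} hold for $S_i$, and the second one gives (a). By the first one, the formula $P_jF^\dagger F'P_j=\langle F,F'\rangle P_j$ defines an inner product on $\cK_i|_{\cC_j}$. Its unit vectors are isometries on $\cC_j$, which gives (b). The members of an orthonormal basis have orthogonal ranges, which gives (c).
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Itineraries of vectors}

Words of equal length, finite or infinite, are ordered lexicographically. For an infinite word $\omega$, we write $\omega|n$ for its prefix of length $n$, and $\theta\omega$ for the word obtained by deleting its first letter.

\begin{definition}
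The \emph{itinerary} of a non-zero vector $v$ is the infinite word $\omega(v)=a_1a_2\cdots$ in which $a_i$ is the smallest letter with $K_{a_i}K_{a_{i-1}}\cdots K_{a_1}v\neq0$. The set of all itineraries is denoted by $\Omega$. A non-zero subspace has \emph{type} $\omega$ if all its non-zero vectors have itinerary $\omega$.
\end{definition}

Two facts follow directly from the definition. The prefix $\omega(v)|n$ is the smallest word $w$ of length $n$ with $K_wv\neq0$. For this word, $K_wv$ has itinerary $\theta^n\omega(v)$, so that $\theta\Omega\subseteq\Omega$. For $\omega\in\Omega$, put
\[
\cH_{\geq\omega}=\{0\}\cup\{v\neq0:\omega(v)\geq\omega\},\qquad
\cH_{>\omega}=\{0\}\cup\{v\neq0:\omega(v)>\omega\}.
\]

\begin{lemma}\label{lem:itineraries}
The set $\Omega$ is finite, and $\cH_{\geq\omega}$ and $\cH_{>\omega}$ are subspaces. The weights $r_\omega:=\dim\cH_{\geq\omega}-\dim\cH_{>\omega}$ are positive and sum to $d$. Moreover:
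\begin{enumerate}
\item[(a)] The dimension of a subspace is at most the total weight of the itineraries occurring in it.
\item[(b)] $r_{\theta\omega}\geq r_\omega$ for all $\omega\in\Omega$.
\item[(c)] The number $\pi_i$ of distinct prefixes of length $i$ of words in $\Omega$ satisfies $\pi_i\geq\min\{i+1,|\Omega|\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vector $v$ lies in $\cH_{\geq\omega}$ if and only if $K_wv=0$ for every $n$ and every word $w<\omega|n$ of length $n$. These are linear conditions. The subspaces $\cH_{\geq\omega}$ decrease strictly as $\omega$ increases in $\Omega$, so $\Omega$ is finite. The largest of them is $\cH$, and $\cH_{>\omega}$ is either the next member of the chain or zero. This proves the initial assertions.

(a) Intersect the chain with a subspace $\cC$. The quotient $(\cC\cap\cH_{\geq\omega})/(\cC\cap\cH_{>\omega})$ has dimension at most $r_\omega$, and it vanishes unless $\omega$ occurs in $\cC$.

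(b) A complement of $\cH_{>\omega}$ in $\cH_{\geq\omega}$ has type $\omega$ and dimension $r_\omega$. The operator $K_{\omega|1}$ maps it injectively onto a subspace of type $\theta\omega$. Now apply (a).

(c) This is the counting argument of Morse and Hedlund \cite{MH}. Suppose that $\pi_{i+1}=\pi_i$. Then the first $i$ letters of a word in $\Omega$ determine the next letter. Because $\theta\Omega\subseteq\Omega$, they determine the whole word, and $\pi_i=|\Omega|$. Thus $\pi_i$ increases strictly from $\pi_0=1$ until it reaches $|\Omega|$.
\end{proof}

From now on, let
\[
t:=|\Omega|-1\leq d-1.
\]
By (c), \emph{an itinerary is determined by its first $t$ letters}. Every orbit of $\theta$ in $\Omega$ eventually enters a cycle. We denote the length of a cycle $\gamma$ by $s_\gamma$. By (b), all words on $\gamma$ have the same weight $r_\gamma$. The total weight of the words on cycles is
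\[
D:=\sum_\gamma s_\gamma r_\gamma\leq d .
\]

\begin{lemma}\label{lem:capture}
Let $\cC$ be a subspace of type $\omega$ and dimension $M$. Let $e\geq0$ be the least integer such that $\theta^e\omega$ lies on a cycle $\gamma$, and put $s=s_\gamma$ and $r=r_\gamma$. Then:
\begin{enumerate}
\item[(a)] Every word $\theta^i\omega$ has weight at least $M$. In particular, $r\geq M$ and $eM\leq d-D$.
\item[(b)] There are operators $F\in\cK_{e+t}$ and $A\in\cK_s$, and a subspace $\cG$ of dimension $r$, such that $F$ is injective on $\cC$, $F\cC\subseteq\cG$ and $A\cG=\cG$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first statement follows from Lemma~\ref{lem:itineraries}(a) and (b). The $e$ words $\theta^i\omega$ with $0\leq i<e$ are distinct and lie on no cycle, so their total weight is at most $d-D$.

(b) Let $\eta=\theta^e\omega$ and $B=K_{\eta|t}$. If $\omega(v)=\eta$, then $Bv\neq0$. If $\omega(v)>\eta$, then already $\omega(v)|t>\eta|t$, and so $Bv=0$. Therefore
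\[
\cG:=B\cH_{\geq\eta}
\]
has dimension $r$ and type $\theta^t\eta$. The operator $F=K_{\omega|(e+t)}=BK_{\omega|e}$ is injective on $\cC$ and maps it into $\cG$.

Let $A=K_{(\theta^t\eta)|s}$. It is injective on $\cG$, because $\cG$ has type $\theta^t\eta$. Since $\theta^s\eta=\eta$,
\[
AB=K_{\eta|(t+s)}=BK_{\eta|s}.
\]
Every non-zero vector of $\cG$ has the form $Bv$ with $\omega(v)=\eta$, and then $K_{\eta|s}v$ also has itinerary $\eta$. Hence $ABv\in\cG$, and $A\cG=\cG$.
\end{proof}

\begin{remark}
The essential feature of Lemma~\ref{lem:capture} is the inequality $sr\leq d$. For primitive channels, \cite[Lemma 3.3]{MS} provides a non-nilpotent element of some $\cK_s$ whose rank $r$ satisfies $sr=O(d\log d)$, and derives from it a quantum Wielandt bound of order $d^2\log d$. A bound of order $d^2$ for that problem was announced in \cite{Shitov}. Neither result is used here.
\end{remark}

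\subsection{Durable blocks}

We now single out the blocks whose output at time $n$ could have come from arbitrarily far in the past.

\begin{definition}
A block $\cC$ of a code for $\Phi^n$ is \emph{durable} if for every $N\geq0$ there is a non-zero linear map $V:\cC\to\cH$ with
\[
\cK_NV\subseteq\cK_n|_\cC .
\]
\end{definition}

It is enough to check this for arbitrarily large $N$. Indeed, if $V$ works for $N\geq1$, then $K_aV\neq0$ for some $a$, and $K_aV$ works for $N-1$.

\begin{lemma}\label{lem:durable}
Let $\cC_1,\dots,\cC_J$ be a code for $\Phi^n$ with block sizes $M_j$, and let $E$ index the blocks that are not durable.
\begin{enumerate}
\item[(a)] Every power of $\Phi$ has a code with block sizes $(M_j)_{j\notin E}$.
\item[(b)] If $n\geq d-1$ and $E\neq\emptyset$, then $\sum_{j\notin E}M_j\leq\alpha_\infty-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $N$ and choose maps $V_j$, for $j\notin E$, as in the definition. If $\iota_j:\cC_j\to\cH$ is the inclusion, then
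\[
V_j^\dagger S_NV_{j'}\subseteq\iota_j^\dagger S_n\iota_{j'} .
\]
The right-hand side is zero for $j\neq j'$ and consists of scalars for $j=j'$. Since $\iden\in S_N$, each $V_j$ is a non-zero multiple of an isometry. The subspaces $V_j\cC_j$ therefore form a code for $\Phi^N$ with the required sizes.

(b) Choose an orthonormal basis in each durable block, and let $v$ run through all these basis vectors. By \eqref{eq:KL}, the subspaces $\cK_nv$ are pairwise orthogonal. For $v\in\cC_j$ and any $N$, the corresponding map $V_j$ from (a) satisfies $V_jv\neq0$ and $\cK_NV_jv\subseteq\cK_nv$. So there is a state $\sigma_N$ with $\Phi^N(\sigma_N)$ supported in $\cK_nv$. By \eqref{eq:limitpoint}, each $\cK_nv$ contains the support of a state in $\chi(\Phi)$.

Lemma~\ref{lem:peripheral}(a) now gives $\sum_{j\notin E}M_j\leq\alpha_\infty$. Equality would imply $\cR\subseteq\sum_{j\notin E}\cK_n\cC_j$. Then $\cK_n\cC_j\perp\cR$ for $j\in E$, contradicting Lemma~\ref{lem:peripheral}(b).
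\end{proof}

\subsection{Growth of non-durable blocks}

The following estimate is the core of the proof.

\begin{proposition}\label{prop:growth}
Let $n\geq t$, and let $\cC$ be a non-durable block of size $M$ in a code for $\Phi^n$. Then $\cC$ has a type. Let $e,s,r$ be as in Lemma~\ref{lem:capture}, and put $\tau=e+t$. There is an integer $\nu$ with $1\leq\nu\leq r/M$ such that, with $\mu:=r-\nu(M-1)$,
\begin{equation}\label{eq:growth}
\sum_{l=0}^{\nu-1}h_{i+ls}(\cC)\ \geq\ \frac{i-\tau+1}{s}\qquad\text{whenever }0\leq i\leq n-(\mu-1)s .
\end{equation}
Consequently,
\begin{equation}\label{eq:average}
\frac1r\sum_{l=0}^{r-1}\dim\cK_{i+ls}\cC\ \geq\ \frac{M^2(i-\tau+1)}{D}\qquad\text{whenever }0\leq i\leq n-(r-1)s .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:KL}(b), the itineraries of all non-zero vectors in $\cC$ share their first $n$ letters. As $n\geq t$, they coincide, so $\cC$ has a type.

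Inequality \eqref{eq:growth} is trivial for $i<\tau$. In particular, it holds with $\nu=1$ if $\tau>n$. In proving it, we may therefore assume that $\tau\leq n$. Take $F$ and $A$ from Lemma~\ref{lem:capture}, and put
\[
\cD_l=A^lF\cC,\qquad\cG'=\sum_{l\geq0}\cD_l .
\]
Each $\cD_l$ has dimension $M$. Also $\dim\cG'\leq r$, and $A$ maps $\cG'$ bijectively onto itself.

\medskip\noindent\emph{Step 1: the Kraus rank on $\cG'$ grows.}
For every $k\geq0$ we have
\begin{equation}\label{eq:inclusion}
(\cK_kA)|_{\cG'}\subseteq\cK_{k+s}|_{\cG'},
\end{equation}
and the left-hand side has dimension $h_k(\cG')$. Suppose that equality holds for some $k\leq n-\tau$. Multiplying on the left by Kraus operators shows that it holds for all larger $k$. Since $A\cG'=\cG'$, induction on $l$ gives
\[
\cK_{n-\tau+ls}|_{\cG'}=(\cK_{n-\tau}A^l)|_{\cG'}\qquad(l\geq0).
\]
The non-zero maps $V_l=(A|_{\cG'})^{-l}F|_\cC$ then satisfy
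\[
\cK_{n-\tau+ls}V_l=(\cK_{n-\tau}F)|_\cC\subseteq\cK_n|_\cC ,
\]
so $\cC$ is durable, contrary to assumption. Hence \eqref{eq:inclusion} is strict for all $k\leq n-\tau$. As every Kraus rank is at least one,
\begin{equation}\label{eq:rank}
h_k(\cG')\geq\lfloor k/s\rfloor+1\geq\frac{k+1}{s}\qquad(0\leq k\leq n-\tau).
\end{equation}

\medskip\noindent\emph{Step 2: a few translates of the block control this rank.}
Let $\nu$ be the largest integer for which the sum $\cD_0+\dots+\cD_{\nu-1}$ is direct. This sum has dimension $\nu M\leq r$. The partial sums $\cD_0+\dots+\cD_{l-1}$ increase strictly until they equal $\cG'$, because a partial sum containing the next term is invariant under $A$. Since $\mu=\nu+(r-\nu M)$, we get
\[
\cG'=\cD_0+\dots+\cD_{\mu-1}.
\]
The maximality of $\nu$, together with an application of $A^{l-\nu}$, also gives
\begin{equation}\label{eq:overlap}
\cD_l\cap(\cD_{l-\nu}+\dots+\cD_{l-1})\neq0\qquad(l\geq\nu).
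\end{equation}

Let $\tau\leq i\leq n-(\mu-1)s$, and suppose that $Z\in\cK_{i-\tau}$ vanishes on $\cD_0,\dots,\cD_{\nu-1}$. We claim that $Z$ vanishes on $\cD_l$ for every $l<\mu$. Let $\nu\leq l<\mu$, and assume the claim for all smaller indices. By \eqref{eq:overlap}, $Z$ annihilates a non-zero vector of $\cD_l$. Thus $ZA^lF\in\cK_{i+ls}$ is not injective on $\cC$. Since $i+ls\leq n$, Lemma~\ref{lem:KL}(b) shows that $ZA^lF$ vanishes on $\cC$. So $Z$ vanishes on $\cD_l$, which proves the claim.

An element of $\cK_{i-\tau}|_{\cG'}$ is therefore determined by its restrictions to $\cD_0,\dots,\cD_{\nu-1}$. Moreover, composition with $A^lF$ embeds $\cK_{i-\tau}|_{\cD_l}$ into $\cK_{i+ls}|_\cC$. Hence
\[
h_{i-\tau}(\cG')\leq\sum_{l=0}^{\nu-1}h_{i-\tau}(\cD_l)\leq\sum_{l=0}^{\nu-1}h_{i+ls}(\cC).
\]
Together with \eqref{eq:rank}, this proves \eqref{eq:growth}.

\medskip\noindent\emph{Step 3: deduction of \eqref{eq:average} from \eqref{eq:growth}.}
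Let $0\leq i\leq n-(r-1)s$. The case $i<\tau$ is again trivial, so let $i\geq\tau$. Since $(M-1)\nu+\mu-1=r-1$, we may apply \eqref{eq:growth} at each of the times $i+b\nu s$ with $0\leq b<M$. Adding these $M$ inequalities and using $M\nu\leq r$ gives
\[
\sum_{l=0}^{r-1}h_{i+ls}(\cC)\geq\frac{M(i-\tau+1)}{s}.
\]
Multiply by $M/r$, and use Lemma~\ref{lem:KL}(c) and $sr\leq D$.
\end{proof}

\subsection{Upper bounds on lifetimes}

Different blocks may lead to different cycles, and the dimension of a support need not be monotone in time. We therefore compare the blocks at a random time, chosen so that \eqref{eq:average} applies to all of them.

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
Let $E$ index the non-durable blocks. By Lemma~\ref{lem:durable}, only \eqref{eq:tradeoff} remains to be proved. Put $L=\sum_\gamma s_\gamma(r_\gamma-1)$. Then
\begin{equation}\label{eq:budget}
t+L\leq|\Omega|-1+\sum_{\omega\in\Omega}(r_\omega-1)=d-1\leq n .
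\end{equation}
Choose $\xi_\gamma\in\{0,\dots,r_\gamma-1\}$ uniformly and independently for each cycle $\gamma$, and set
\[
I=n-L+\sum_\gamma s_\gamma\xi_\gamma\ \in\{n-L,\dots,n\}.
\]

Let $j\in E$. By Proposition~\ref{prop:growth}, $\cC_j$ has a type. Let $e_j$ and $\gamma$ be the associated integer and cycle from Lemma~\ref{lem:capture}. Condition on all the variables other than $\xi_\gamma$. Then $I=i+s_\gamma\xi_\gamma$ for a fixed $i$ with $n-L\leq i\leq n-(r_\gamma-1)s_\gamma$. From \eqref{eq:average} and \eqref{eq:budget}, after removing the conditioning,
\[
\mathbb E\,\dim\cK_I\cC_j\ \geq\ \frac{M_j^2(n-L-t-e_j+1)}{D}\ \geq\ \frac{M_j^2(n-d+2-e_j)}{D}.
\]
By Lemma~\ref{lem:KL}(a), the left-hand sides sum to at most $d$. Since $e_jM_j\leq d-D$ and $\sum_jM_j\leq d$, we conclude that
\[
(n-d+2)\sum_{j\in E}M_j^2\ \leq\ dD+\sum_{j\in E}M_j\,(e_jM_j)\ \leq\ dD+d(d-D)=d^2 .\qedhere
\]
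\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:classical}]
Suppose that $\alpha_n\geq\alpha_\infty+M-1$. We may assume that $n\geq d-1$. Apply Theorem~\ref{thm:hybrid} to a code with $\alpha_n$ one-dimensional blocks. The set $E$ is not empty, since $\alpha_n>\alpha_\infty$. Hence $\alpha_n-|E|\leq\alpha_\infty-1$, and so $|E|\geq M$. Now \eqref{eq:tradeoff} gives $n\leq d^2/M+d-2$. The case $M=2$ is the statement about stabilization.
\end{proof}

For a single block we use \eqref{eq:growth} directly, which gives a smaller error term.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:quantum} and Corollary~\ref{cor:scrambling}]
Suppose that $\beta_n\geq M>\beta_\infty$, and put $m=\lfloor d/M\rfloor$. A non-zero subspace of a block is a block, so $\Phi^n$ has a code consisting of one block $\cC$ of size exactly $M$. By Lemma~\ref{lem:durable}(a), it is not durable. All the claimed upper bounds hold if $n\leq d-M$, so assume that $n>d-M$.

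We first check that $n\geq t$. By Lemma~\ref{lem:KL}(b), the itineraries occurring in $\cC$ share one prefix of length $n$. By Lemma~\ref{lem:itineraries}(a), their total weight is at least $M$, so there are at most $d-M$ other itineraries. Hence $\pi_n\leq d-M+1\leq n$. Lemma~\ref{lem:itineraries}(c) then forces $|\Omega|\leq n$.

Proposition~\ref{prop:growth} thus applies, and we use its notation. Lemma~\ref{lem:KL}(c) gives $h_k(\cC)\leq m$ for all $k\leq n$. Put $i=n-(\mu-1)s$. Then $i-\tau+1\leq s\nu m$, by \eqref{eq:growth} if $i\geq0$ and trivially otherwise. Substituting the value of $\mu$, this reads
\[
n\leq\tau+s(r-1)-1+s\nu(m+1-M).
\]
The $e$ words preceding the cycle have weight at least $M\geq2$, so
\[
d=|\Omega|+\sum_{\omega\in\Omega}(r_\omega-1)\geq t+1+e+s(r-1)=\tau+1+s(r-1).
\]
Since also $s\nu M\leq sr\leq d$, we arrive at
\begin{equation}\label{eq:single}
n\leq d-2+s\nu(m+1-M),\qquad 1\leq s\nu\leq m .
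\end{equation}
If $M\geq m+1$, the right-hand side is largest for $s\nu=1$, and $n\leq d-M+(m-1)$. If $M\leq m$, it is largest for $s\nu=m$. In that case $d-mM\leq M-1\leq m-1$, and
\[
n\leq m^2+m-2+(d-mM)\leq m(m-1)+3(m-1).
\]
This proves the upper bound in Theorem~\ref{thm:quantum}.

Finally, let $m_2=\lfloor d/2\rfloor\geq m$. For every $M\geq2$, \eqref{eq:single} gives $n\leq d-2+m(m-1)\leq m_2^2+m_2-1$. Hence $\beta_n=\beta_\infty$ for all $n\geq m_2^2+m_2$, as claimed in Corollary~\ref{cor:scrambling}.
\end{proof}

\subsection{Long-lived codes}

Let $m\geq2$ and $M\geq1$. Fix a unitary $U$ on $\C^M$ such that $U^m$ has $M$ distinct eigenvalues. Label the standard basis of $\C^m$ by the integers modulo $m$. Let $\Psi_{m,M}$ be the channel on $\cL(\C^m\otimes\C^M)$ with Kraus operators
\[
\ketbra{x+1}{x}\otimes\iden\quad(0\leq x\leq m-2),\qquad
\tfrac1{\sqrt2}\ketbra{0}{m-1}\otimes\iden,\qquad
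\tfrac1{\sqrt2}\ketbra{1}{m-1}\otimes U .
\]
We call an application of the last operator a \emph{jump}. It advances the position by two instead of one. The case $M=1$ is the classical walk on Wielandt's digraph used in \cite{AK,SRD}.

\begin{lemma}\label{lem:walk}
The channel $\Psi=\Psi_{m,M}$ has the following properties.
\begin{enumerate}
\item[(a)] The single block $\ket0\otimes\C^M$ is a code for $\Psi^{m(m-1)}$.
\item[(b)] If $1\leq J\leq m$ and $k=\lfloor m/J\rfloor$, the blocks $\ket{jk}\otimes\C^M$ with $0\leq j<J$ form a code for $\Psi^{(k-1)(m-1)}$.
\item[(c)] For large $n$, the space $S_n$ contains rank-one projections summing to $\iden$. Hence $\beta_\infty=1$.
\item[(d)] If $M=1$, then $\alpha_\infty=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A non-zero product of $n\geq1$ Kraus operators describes a walk. If the walk starts at $x$ and makes $b$ jumps, the product is a multiple of $\ketbra{x+n+b}{x}\otimes U^b$. Hence $S_n$ is spanned by the operators
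\begin{equation}\label{eq:walk}
\ketbra{x}{x'}\otimes U^{b'-b}\qquad\text{with}\quad x+b\equiv x'+b'\pmod m,
\end{equation}
where $b$ and $b'$ are possible numbers of jumps in $n$ steps from $x$ and $x'$, respectively. Successive jumps are at least $m-1$ steps apart.

(a) From position $0$, the first jump occurs at step $m$ at the earliest. The $m$-th jump therefore occurs no earlier than step $m+(m-1)^2=m(m-1)+1$. So for $x=x'=0$ and $n=m(m-1)$ we have $0\leq b,b'<m$, and the congruence forces $b=b'$.

(b) The claim is trivial for $k=1$. Otherwise, at most $k-1$ jumps occur in $(k-1)(m-1)$ steps. The numbers $jk+b$ with $0\leq j<J$ and $0\leq b<k$ are distinct modulo $m$. For starting positions in the code, the congruence thus forces $x=x'$ and $b=b'$.

(c) For large $n$, each of the jump counts $0,m,\dots,(M-1)m$ is possible from every position. By \eqref{eq:walk}, $S_n$ contains $\ketbra xx\otimes U^{ml}$ for all $x$ and all $0\leq l<M$. These powers of $U^m$ span its spectral projections, which have rank one. This proves the first statement. If $P$ projects onto a block of size at least two and $\Pi\in S_n$ has rank one, then $P\Pi P\in\C P$ forces $P\Pi P=0$. Summing over our projections would give $P=0$. So no such block exists.

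(d) For $M=1$, the channel is a classical Markov chain on a strongly connected digraph with cycles of the coprime lengths $m$ and $m-1$. It is therefore mixing, and its peripheral space is one-dimensional.
\end{proof}

For $d>mM$, we extend $\Psi_{m,M}$ to dimension $d$ by adding basis vectors and taking their rank-one projections as additional Kraus operators. Statements (a)--(c) remain valid.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:quantum} and~\ref{thm:classical} and Corollary~\ref{cor:scrambling}]
Let $2\leq M\leq d$ and $m=\lfloor d/M\rfloor$. Consider first the channel with the two Kraus operators $\sum_{x=1}^{d-1}\ketbra{x-1}{x}$ and $\ketbra00$. After $d$ steps every state has become $\ketbra00$, so $\beta_\infty=1$. For the first $d-M$ steps, the span of $\ket{d-M},\dots,\ket{d-1}$ is shifted isometrically. Hence $T_q(d,M)\geq d-M$.

If $m\geq2$, Lemma~\ref{lem:walk}(a) and (c) give $T_q(d,M)\geq m(m-1)$, and for $m=1$ this inequality is trivial. This completes the proof of Theorem~\ref{thm:quantum}. The largest finite quantum scrambling time equals $T_q(d,2)+1$, which completes the proof of Corollary~\ref{cor:scrambling}.

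Finally, apply Lemma~\ref{lem:walk}(b) and (d) to $\Psi_{d,1}$, with $M$ blocks. Since $m\geq(d-M+1)/M$,
\[
T_c(d,M)\geq(m-1)(d-1)\geq\frac{d^2-1}{M}-2(d-1)>\frac{d^2}{M}-2d .\qedhere
\]
\end{proof}

\section{Auxiliary results}\label{sec:aux}

\subsection{Optimality of the hybrid trade-off}

\begin{proposition}\label{prop:sharp}
Fix $J\geq1$, $M\geq2$ and $\varepsilon>0$. For all large $d$, Theorem~\ref{thm:hybrid} fails for some code with $J$ blocks of size $M$ if the numerator in \eqref{eq:tradeoff} is replaced by $(1-\varepsilon)d^2$.
\end{proposition}

\begin{proof}
Let $m=\lfloor d/M\rfloor$, and extend $\Psi_{m,M}$ to dimension $d$. Lemma~\ref{lem:walk}(b) gives a code with $J$ blocks of size $M$ at time
\[
n=(\lfloor m/J\rfloor-1)(m-1)=\frac{d^2}{JM^2}-O(d).
\]
Since $\beta_\infty=1$, the set $E$ in Theorem~\ref{thm:hybrid} must contain every index. Hence $(n-d+2)\sum_{j\in E}M_j^2=d^2-O(d)$.
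\end{proof}

\subsection{Stabilization of hybrid codes}

Say that sizes $M_1,\dots,M_J$ can be \emph{packed} into $\chi(\Phi)$ if there is an assignment $j\mapsto k(j)$ with $\sum_{j:k(j)=k}M_j\leq d_k$ for every $k$. Salzmann and Singh proved that, for $n\geq d^2$, the channel $\Phi^n$ has a code with given block sizes if and only if these sizes can be packed into $\chi(\Phi)$ \cite[Theorem 4.20, Lemma 3.5 and Eq.~(2.8)]{SS}.

\begin{corollary}\label{cor:packing}
The same equivalence holds for all $n\geq\lfloor d^2/2\rfloor+d-1$.
\end{corollary}

\begin{proof}
Sizes that can be packed are realized at all large times, and hence at all times. Conversely, apply Theorem~\ref{thm:hybrid} to a code for $\Phi^n$. Since $n-d+2>d^2/2$, the set $E$ is empty or consists of one block of size one. The sizes $(M_j)_{j\notin E}$ are realized at all times, so they can be packed by the result just quoted. If $E\neq\emptyset$, their sum is at most $\sum_kd_k-1$. Some $k$ then has room for the remaining block.
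\end{proof}

By Theorem~\ref{thm:classical} with $M=2$, this threshold is optimal up to $O(d)$.

\end{document}
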